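\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Ex{\mathbf{E}}
\def\dd{{\rm d}}
\def\II{{\rm I}}
\def\JJ{{\rm J}}
\def\Id{{\rm Id}}
\def\tr{\mathop{\rm tr}\nolimits}
\def\eps{\varepsilon}
\def\vt{\vartheta}

\begin{document}
\title{Hidden Markov Model Where Lower Noise Makes Smaller Errors:\\
a Sharp Factor Two for Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a volatility parameter from $d$ copies of a
partially observed linear system with smooth coefficients, zero initial value
and small observation noise. For one system with constant noise intensity, the
error is known to decrease as the state noise grows. Here the observer may
attenuate the vector of state noises, using the past observations. We assume
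that the drift coefficient of the observed signal is free of the parameter,
and we prove a minimax lower bound over all feedback rules and all estimators.
Asymptotically, the mean squared error can be divided by at most two, and
without feedback it cannot be reduced. The factor two is attained if $d\geq2$
and the state noise of one copy is small compared with the total state noise
but large compared with the observation noise. For $d=1$ feedback gives a
strict gain, which is less than two if the parameter acts on the volatility at
all times. The lower bound rests on matrix inequalities for the controlled
Riccati equation.
\end{abstract}

\noindent MSC 2020 Classification: 62M05, 62F12, 62L05, 93E11.

\bigskip
\noindent {\sl Key words}: \textsl{Conditionally Gaussian system, volatility
estimation, feedback, minimax lower bound, Riccati equation.}

\section{Introduction}

Let the $d$-dimensional process $X^T=(X_t,0\leq t\leq T)$ be observed and the
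process $Y^T$ be hidden, where
\begin{align}
\label{01}
\dd X_t&=f(\vt,t)Y_t\,\dd t+\eps\sigma(t)\,\dd W_t,& X_0&=0,\\
\label{02}
\dd Y_t&=a(\vt,t)Y_t\,\dd t+b(\vt,t)\,DK_t\,\dd V_t,& Y_0&=0.
\end{align}
The $d$-dimensional Wiener processes $W$ and $V$ are independent, the scalar
functions $f,a,b,\sigma$ are given, and $\vt\in\Theta=(\alpha,\beta)$ is to be
estimated. We call the coordinates {\it channels}. Their state noise levels
$\psi_1\geq\dots\geq\psi_d>0$ may depend on $\eps$, and we put
\[
D={\rm diag}(\psi_1,\dots,\psi_d),\qquad \psi=\psi_1+\dots+\psi_d .
\]
The $d\times d$ matrix $K_t$ is a {\it control}, chosen by the observer on the
basis of $(X_s,s\leq t)$. Its operator norm is at most one. The covariance of
the state noise therefore never exceeds that of the uncontrolled system
$K_t=\Id$.

The uncontrolled system with $d=1$ was studied by Kutoyants, for $\psi=1$ in
\cite{Kut19} and for $\psi=\eps^\delta$, $0<\delta<1/3$, in \cite{Kut20a}. Let
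$S=fb$, and let a dot denote the derivative in $\vt$ and a prime the
derivative in $t$. Under regularity and identifiability conditions, the
maximum likelihood and Bayes estimators have the risk
\begin{align}
\label{03}
\Ex_\vt\bigl(\hat\vt_\eps-\vt\bigr)^2=\frac{\eps}{\psi}\,
\frac{1+o(1)}{\II(\vt)},\qquad
\II(\vt)=\int_0^T\frac{\dot S(\vt,t)^2}{2S(\vt,t)\sigma(t)}\,\dd t ,
\end{align}
and no estimator does better in the local minimax sense. Simpler estimators
are constructed in \cite{Kut20b}. The same information appears for discretely
sampled diffusions with measurement errors, see Gloter and Jacod \cite{GJ01}
and Rei\ss{} \cite{R11}.

The main message of \cite{Kut20a} is that the risk \eqref{03} decreases in
$\psi$. This suggests that an observer who can only lower the state noise
should leave it alone. We show that this is true for rules fixed in advance
and false for feedback rules, and we find the largest possible gain.

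Besides smoothness, identifiability and $\eps/\psi\to0$, we assume that
$a+f'/f$ does not depend on $\vt$. This means that the parameter enters the
equation of the signal $fY$ only through its volatility $S$. It holds, for
example, if $a=a(t)$, $f=f_1(\vt)f_2(t)$ and $b(\vt,t)$ is arbitrary. Without
this assumption the gain can be unbounded (Section 3). Under these conditions
we prove the following.

\begin{enumerate}
\item For any $d$, any control and any estimator, the local minimax risk is
asymptotically at least {\it one half} of \eqref{03}. For deterministic
controls it is at least \eqref{03} (Theorem \ref{T1}).

\item One half is attained by an explicit control and estimator if $d\geq2$
and $\eps\ll\psi_d\ll\psi$ (Theorem \ref{T2}).

\item For $d=1$ an explicit feedback rule multiplies \eqref{03} by a factor
not exceeding an absolute constant $c_*<1$. If $\dot S$ has no zeros, one half
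cannot be reached with a single channel (Theorem \ref{T3}).
\end{enumerate}

The case $d=2$ is the most unexpected one. Take the system of \cite{Kut20a}
and add a second copy for which $\psi_2/\eps\to\infty$ arbitrarily slowly. On
its own this copy carries Fisher information $O(\psi_2/\eps)$, which is
negligible. Under feedback, the pair carries twice the information of the
original system.

Experimental design for linear stochastic systems usually concerns an additive
input and a drift parameter, see \cite{OKC00} and \cite{BKP12}. For additive
inputs, bounds on the Fisher information under arbitrary policies are used in
\cite{ZS22}. We know of no earlier sharp bound for feedback acting on the
hidden noise. There is an analogy with the theorem of Pinsker and Ebert that
feedback at most doubles the capacity of a Gaussian channel (see \cite{CP89}),
but we do not use that theorem.

Three ideas in the proofs come from elsewhere. A quadratic form in an inverse
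covariance, together with a log-determinant, is a classical tool for least
squares under feedback \cite{LW82}. The recovery of $\int S^2\dd t$ from the
It\^o formula for the squared signal is taken from \cite{Kut20a} and
\cite{Kut20b}. Our control was suggested by the stochastic representation of
mean curvature flow \cite{BCQ01}, \cite{ST03}, in which the noise is kept
tangent to a surface.

\section{Main result}

A control is any progressively measurable functional $K_t=K_t(X)$ with
$\|K_t\|\leq1$. It may depend on $\eps$ but not on $\vt$. For every control
the system \eqref{01}--\eqref{02} has a weak solution. To obtain one, take
$X=\eps\int\sigma\,\dd W$, define $Y$ by \eqref{02}, and apply the Girsanov
theorem. The density is a martingale because, before the change of measure,
$Y_t$ given $X$ is centered Gaussian with bounded variance. The law of $X^T$
is unique and is given by the likelihood written below.

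{\it Conditions} ${\cal A}$.
\begin{description}
\item[${\cal A}_1$.] {\it On $[\alpha,\beta]\times[0,T]$ the functions
$f,b,\sigma$ are positive and $a,f,f'$ are continuous. The functions
$\sigma,S,\dot S,\ddot S$ are continuous together with their derivatives in
$t$.}
\item[${\cal A}_2$.] {\it The function $a+f'/f$ does not depend on $\vt$.}
\item[${\cal A}_3$.] {\it The dimension $d$ is fixed, and $\eps/\psi\to0$ as
$\eps\to0$.}
\end{description}

{\it Conditions} ${\cal B}$.
\begin{description}
\item[${\cal B}_1$.] {\it $\II(\vt)>0$ for all $\vt\in[\alpha,\beta]$.}
\item[${\cal B}_2$.] {\it Distinct points of $[\alpha,\beta]$ give distinct
functions $S(\vt,\cdot)$.}
\end{description}

For $\vt_0\in\Theta$, a control $K$ and an estimator $\bar\vt_\eps$, define
the normalized local risk
\[
{\cal R}_{\eps,\nu}(K,\bar\vt_\eps)=\sup_{|\vt-\vt_0|\leq\nu}\,
\frac{\psi}{\eps}\,\Ex_\vt\bigl(\bar\vt_\eps-\vt\bigr)^2 .
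\]

\begin{theorem}
\label{T1}
Let conditions ${\cal A}$ and ${\cal B}$ hold. Then for any $\vt_0\in\Theta$,
any controls and any estimators
\begin{align}
\label{04}
\lim_{\nu\to0}\liminf_{\eps\to0}{\cal R}_{\eps,\nu}(K,\bar\vt_\eps)\geq
\frac1{2\,\II(\vt_0)} .
\end{align}
If the controls are deterministic functions of time, the right-hand side can
be replaced by $1/\II(\vt_0)$.
\end{theorem}

\begin{theorem}
\label{T2}
Let conditions ${\cal A}$ and ${\cal B}$ hold, $d\geq2$ and
$\psi_d/\eps\to\infty$. Under the control \eqref{22}, the estimator
$\vt^*_\eps$ defined by \eqref{20} and \eqref{23} satisfies
\[
\sqrt{\frac{\psi-\psi_d}{\eps}}\,\bigl(\vt^*_\eps-\vt\bigr)\Longrightarrow
{\cal N}\Bigl(0,\frac1{2\,\II(\vt)}\Bigr),
\]
and all moments converge uniformly on compact subsets of $\Theta$. If in
addition $\psi_d/\psi\to0$, this control and estimator give equality in
\eqref{04} for every $\vt_0\in\Theta$.
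\end{theorem}

\begin{theorem}
\label{T3}
Let conditions ${\cal A}$ and ${\cal B}$ hold and $d=1$.

{\rm (i)} There are an absolute constant $c_*<1$, a control $K$ and an
estimator $\vt^*_\eps$ such that, for every $\vt_0\in\Theta$,
\[
\lim_{\nu\to0}\limsup_{\eps\to0}{\cal R}_{\eps,\nu}(K,\vt^*_\eps)\leq
\frac{c_*}{\II(\vt_0)} .
\]

{\rm (ii)} Suppose that $\dot S(\vt_0,t)\neq0$ for all $t\in[0,T]$. Then the
right-hand side of \eqref{04} can be replaced by $c^*/\II(\vt_0)$, where
$c^*>1/2$ depends only on the coefficients and on $\vt_0$.
\end{theorem}

We first simplify the model. By ${\cal A}_2$ the function
$g(t)=\exp\{-\int_0^t(a+f'/f)\,\dd s\}$ is known, and $Z=gfY$ satisfies
$\dd Z_t=gS\,DK_t\,\dd V_t$. Replace $X$ by $\int g^{-1}\sigma^{-2}\dd X$ and
use $\int_0^t(g\sigma)^{-2}\dd s$ as the new time. We obtain an equivalent
experiment
\begin{align}
\label{05}
\dd X_t=Z_t\,\dd t+\eps\,\dd W_t,\qquad
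\dd Z_t=S(\vt,t)\,DK_t\,\dd V_t,\qquad Z_0=0,
\end{align}
in which the new $S$ is the old $g^2\sigma S$. This transformation preserves
the class of controls, the conditions and the value of $\II(\vt)$. From now on
we work with \eqref{05} and write
\[
\lambda=\dot S/S,\qquad\text{so that}\qquad
2\,\II(\vt)=\int_0^T\lambda^2S\,\dd t .
\]
Integrals without limits are over $[0,T]$. Positive constants $C,c$ do not
depend on $\eps$, $\vt$ or the control. Inequalities between symmetric
matrices are in the sense of quadratic forms.

\begin{proof}[Proof of Theorem \ref{T1}]
Put $h=\eps/\psi$ and assume $h\leq1$. Let
$Q=S^2DK_tK_t^\top D\leq S^2D^2$. The system \eqref{05} is conditionally
Gaussian. By Theorems 12.6 and 12.7 of \cite{LS01}, the conditional mean $m$
and covariance $\gamma$ of $Z_t$ satisfy
\begin{align}
\label{06}
\dd m=\eps^{-2}\gamma\,(\dd X_t-m\,\dd t),\qquad
\gamma'=Q-\eps^{-2}\gamma^2,
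\end{align}
with zero initial values. The log-likelihood with respect to the law of
$\eps W$ is
\[
\ln L(\vt,X^T)=\eps^{-2}\int m^\top\dd X_t-\frac{\eps^{-2}}2\int|m|^2\dd t
\]
(see \cite{LS01}, Chapter 7).

For a fixed path of $X$ the control is fixed, so we may differentiate
\eqref{06} in $\vt$. Introduce the operator
${\cal L}F=F'+\eps^{-2}(\gamma F+F\gamma)$ and the innovation Wiener process
$\dd\bar W_t=\eps^{-1}(\dd X_t-m\,\dd t)$. Then
\begin{align}
\label{07}
{\cal L}\dot\gamma=2\lambda Q,\qquad
\dd\dot m=-\eps^{-2}\gamma\,\dot m\,\dd t+\eps^{-1}\dot\gamma\,\dd\bar W_t ,
\end{align}
again with zero initial values. For fixed $\eps$, the matrices
$\gamma,\dot\gamma$ and their time derivatives are bounded uniformly in $\vt$
and $X$. Hence $\dot m$ has moments of all orders. Integration by parts in
\eqref{06} also gives $|m|+|\dot m|\leq C_\eps\sup_t|X_t|$. By the stochastic
Fubini theorem, $\ln L$ has a version which is absolutely continuous in $\vt$,
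with derivative $\eps^{-1}\int\dot m^\top\dd\bar W_t$. This score is centered,
and the Fisher information is
\[
\JJ_\eps(\vt)=\eps^{-2}\,\Ex_\vt\int|\dot m|^2\,\dd t .
\]
The van Trees inequality \cite{GL95} bounds the Bayes risk from below by the
inverse of the sum of the averaged Fisher information and the information of
the prior. With the prior density
$\nu^{-1}\cos^2\bigl(\pi(\vt-\vt_0)/(2\nu)\bigr)$ on $|\vt-\vt_0|\leq\nu$, it
gives
\begin{align}
\label{08}
{\cal R}_{\eps,\nu}(K,\bar\vt_\eps)\geq
\Bigl(\sup_{|\vt-\vt_0|\leq\nu}h\,\JJ_\eps(\vt)+h\pi^2\nu^{-2}\Bigr)^{-1}.
\end{align}
It remains to bound $\JJ_\eps$. The control may be degenerate and may
oscillate arbitrarily fast, so $\gamma$ has no asymptotic expansion. We use
inequalities which hold along every path. Put $\Gamma=\gamma+h\eps^2\Id$.

\begin{lemma}
\label{L1}
Let $c_0=\max|S'|/(2S)$. For every control and every path,
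\begin{align}
\label{09}
&\gamma_{ii}\leq\eps\psi_iS+c_0\eps^2,\qquad
-C\gamma\leq\dot\gamma\leq C\gamma,\\
\label{10}
&\eps^{-2}\int\tr\bigl(\dot\gamma\,\Gamma^{-1}\dot\gamma\bigr)\,\dd t\leq
\eps^{-2}\int\lambda^2\tr\gamma\,\dd t+Ch^{-1/2}.
\end{align}
\end{lemma}

\begin{proof}
Since $(\gamma^2)_{ii}\geq\gamma_{ii}^2$, we have
$\gamma_{ii}'\leq\psi_i^2S^2-\eps^{-2}\gamma_{ii}^2$. The function
$\eps\psi_iS+c_0\eps^2$ satisfies the opposite differential inequality. The
first bound in \eqref{09} follows by comparison. In particular
$\tr\gamma\leq C\eps^2/h$.

By variation of constants, $F(0)\geq0$ and ${\cal L}F\geq0$ imply $F\geq0$.
Define $G$ and $H$ by ${\cal L}G=2Q$ and ${\cal L}H=G$ with zero initial
values. Then
\[
{\cal L}(2\gamma-G)=2\eps^{-2}\gamma^2,\qquad
{\cal L}(tG-H)=2tQ,\qquad
{\cal L}(\eps^2\Id-H)=2\gamma-G .
\]
Therefore
\[
0\leq G\leq2\gamma,\qquad 0\leq H\leq2T\gamma,\qquad H\leq\eps^2\Id .
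\]
By \eqref{07}, ${\cal L}(CG\pm\dot\gamma)\geq0$, which gives the second bound
in \eqref{09}. Next, ${\cal L}(\dot\gamma-\lambda G)=-\lambda'G$, so
$-CH\leq\dot\gamma-\lambda G\leq CH$. Thus
$\dot\gamma-\lambda G=H^{1/2}MH^{1/2}$ for a matrix $M$ with $\|M\|\leq C$,
and
\begin{align}
\label{11}
\bigl\|\Gamma^{-1/2}(\dot\gamma-\lambda G)\bigr\|\leq
C\,\bigl\|\Gamma^{-1/2}H^{1/2}\bigr\|\,\bigl\|H^{1/2}\bigr\|\leq C\eps .
\end{align}

Now let $\kappa=h\eps^2$ and $P=2\Gamma-G$. We have
$2\kappa\,\Id\leq P\leq2\Gamma$ and
\[
\eps^2{\cal L}P=2\gamma^2+4\kappa\gamma=2\Gamma^2-2\kappa^2\Id .
\]
The function $\ell=\ln\det\bigl(P/(2\kappa)\bigr)$ therefore satisfies
$0\leq\ell\leq d\ln(1+Ch^{-2})$. Since $2\kappa^2\tr P^{-1}\leq d\kappa$, we
also have
\begin{align*}
\eps^2\ell'&=2\tr(\Gamma P^{-1}\Gamma)-2\kappa^2\tr P^{-1}-2\tr\gamma\\
&\geq2\tr(\Gamma P^{-1}\Gamma)-\tr\Gamma-\tr\gamma .
\end{align*}
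The spectrum of $\Pi=\Gamma^{-1/2}G\,\Gamma^{-1/2}$ lies in $[0,2)$, and on
this interval
\[
\frac2{2-r}-1-r^2=\frac{r(1-r)^2}{2-r}\geq0 .
\]
It follows that
\begin{align*}
2\tr(\Gamma P^{-1}\Gamma)-\tr\Gamma
&=\tr\Bigl(\Gamma\bigl[2(2\,\Id-\Pi)^{-1}-\Id\bigr]\Bigr)\\
&\geq\tr(\Gamma\Pi^2)=\tr(G\Gamma^{-1}G).
\end{align*}
We have proved the key inequality
\begin{align}
\label{12}
\tr(G\Gamma^{-1}G)\leq\tr\gamma+\eps^2\ell' .
\end{align}
Multiply it by $\eps^{-2}\lambda^2$ and integrate. Integration by parts gives
$\int\lambda^2\ell'\dd t\leq C\ln(2/h)$. Let
$b_\eps=\eps^{-2}\int\lambda^2\tr\gamma\,\dd t$. By \eqref{11} and the triangle
inequality, the left-hand side of \eqref{10} is at most
$\bigl(\sqrt{b_\eps+C\ln(2/h)}+C\bigr)^2$. As $b_\eps\leq C/h$, this proves
\eqref{10}.
\end{proof}

\begin{lemma}
\label{L2}
For every control,
\begin{align}
\label{13}
h\,\JJ_\eps(\vt)\leq\frac1{\eps\psi}\,\Ex_\vt\int\lambda^2\tr\gamma\,\dd t
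+C\sqrt h\leq2\,\II(\vt)+C\sqrt h .
\end{align}
\end{lemma}

\begin{proof}
Let $\kappa(t)>0$ be deterministic and continuously differentiable. Put
$\Gamma_\kappa=\gamma+\kappa\,\Id$ and $v=\Gamma_\kappa^{-1}\dot m$. Apply the
It\^o formula to $\dot m^\top\Gamma_\kappa^{-1}\dot m$, using \eqref{06},
\eqref{07} and the identity
$2\gamma\Gamma_\kappa-\gamma^2=\Gamma_\kappa^2-\kappa^2\Id$. This gives
\begin{align}
&\Ex_\vt\bigl(\dot m^\top\Gamma_\kappa^{-1}\dot m\bigr)(t)
+\eps^{-2}\Ex_\vt\int_0^t|\dot m|^2\dd s\nonumber\\
&\qquad=\Ex_\vt\int_0^t\Bigl[\eps^{-2}
\tr\bigl(\dot\gamma\,\Gamma_\kappa^{-1}\dot\gamma\bigr)
+\bigl(\eps^{-2}\kappa^2-\kappa'\bigr)|v|^2-v^\top Qv\Bigr]\dd s .
\label{14}
\end{align}
Take $\kappa=h\eps^2$. Then $\Gamma_\kappa=\Gamma$ and
$\eps^{-2}\kappa^2|v|^2\leq h\,\dot m^\top\Gamma^{-1}\dot m$. We drop the term
$-v^\top Qv$ and use the Gronwall lemma to get
\[
\JJ_\eps(\vt)\leq e^{hT}\eps^{-2}\,\Ex_\vt\int
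\tr\bigl(\dot\gamma\,\Gamma^{-1}\dot\gamma\bigr)\,\dd t .
\]
Both inequalities in \eqref{13} now follow from Lemma \ref{L1}.
\end{proof}

\begin{lemma}
\label{L3}
For deterministic controls, $h\,\JJ_\eps(\vt)\leq\II(\vt)+o(1)$, uniformly in
$\vt$ and in the control.
\end{lemma}

\begin{proof}
Define the operator $(Ag)(t)=\int_0^tSDK_sg(s)\,\dd s$ on
$L^2([0,T];\mathbb R^d)$. The observations are centered Gaussian, with
covariance operator $\Sigma=\eps^2+AA^*$ for $\dd X$, and
$\dot\Sigma=2A\lambda A^*$. The Gaussian formula for the information gives
\[
\JJ_\eps=\tfrac12\tr\bigl[(\Sigma^{-1}\dot\Sigma)^2\bigr]
=2\tr(\lambda B\lambda B),\qquad B=A^*\Sigma^{-1}A .
\]
Note that $\langle Bg,g\rangle$ is the variance of
$\Ex_\vt\bigl(\int g^\top\dd V\,|\,X^T\bigr)$.

Divide $[0,T]$ into $n$ equal intervals $\Delta_j$. Let $\lambda_j$ and $S_j$
be the maxima of $|\lambda|$ and $S$ on $\Delta_j$, and let $\Lambda$ be the
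step function equal to $\lambda_j$ on $\Delta_j$. Writing the trace in terms
of the kernel of $B$, we get
$\JJ_\eps\leq2\|\Lambda^{1/2}B\Lambda^{1/2}\|_{\rm HS}^2$, where the norm is
the Hilbert--Schmidt norm.

Now add the values of $Z$ at the endpoints of the intervals to the
conditioning. The variance above can only increase, and the data split into
independent blocks. Each block consists of the observations of a system
started from zero at the left end of $\Delta_j$, together with $d$ further
Gaussian variables. Hence $B\leq\bigoplus_j(B_j+F_j)$, where $B_j$ is built
from the analogue $A_j$ of $A$ on $\Delta_j$, and $0\leq F_j\leq1$ has rank at
most $d$. The Hilbert--Schmidt norm is monotone on positive operators, so
\[
\JJ_\eps\leq2\sum_j\lambda_j^2\bigl(\|B_j\|_{\rm HS}+\sqrt d\,\bigr)^2 .
\]
Since $Q\leq S_j^2D^2$ on $\Delta_j$, the operator $A_jA_j^*$ is dominated by
the covariance operator of $S_jDV$ on $[0,T/n]$. The eigenvalues of the latter
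are $\bigl(S_j\psi_iT/(\pi n(k-\frac12))\bigr)^2$ for $i\leq d$ and $k\geq1$.
By the min--max principle,
\[
\|B_j\|_{\rm HS}^2\leq\sum_{i,k}
\Bigl[1+\Bigl(\frac{\eps\pi n(k-\frac12)}{S_j\psi_iT}\Bigr)^2\Bigr]^{-2}
\leq d+\frac{S_jT}{4nh}.
\]
Thus $h\,\JJ_\eps\leq\sum_j\lambda_j^2S_jT/(2n)+C_n\sqrt h$. Let $\eps\to0$
and then $n\to\infty$.
\end{proof}

Lemmas \ref{L2} and \ref{L3}, the bound \eqref{08} and the continuity of $\II$
prove Theorem \ref{T1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We begin with two lemmas which also serve for Theorem \ref{T3}. In them, $h$
is any positive number tending to zero. For random variables, $O(\cdot)$ and
$o(\cdot)$ refer to every norm $\|\cdot\|_p=(\Ex_\vt|\cdot|^p)^{1/p}$,
$p\geq1$, uniformly in $\vt$ on compact subsets of $\Theta$.

Consider a single normalized channel
\begin{align}
\label{15}
\dd x_t=z_t\,\dd t+h\,\dd W_t,\qquad \dd z_t=S\sqrt{U_t}\,\dd V_t,\qquad z_0=0,
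\end{align}
where $U_t\in[\frac12,1]$ is a nonanticipative functional of $x$.

We need a rough preliminary estimator $k_t$ of $S(\vt,t)$. Choose constants
$s_0,s_1$ with $0<s_0\leq S\leq s_1$. Put $t_j=2j\sqrt h$ and
\[
d_j=x_{t_j}-2x_{t_j+\sqrt h}+x_{t_{j+1}},\qquad
g_j(t)=\bigl(\sqrt h-|t-t_j-\sqrt h|\bigr)_+ .
\]
For $t<h^{1/4}$ let $k_t=s_0$. For $t\geq h^{1/4}$ let $k_t>0$ be such that
$k_t^2$ is the point of $[s_0^2,s_1^2]$ nearest to
\[
\sum_jd_j^2\Big/\sum_j\int g_j^2U\,\dd s ,
\]
where the sums are over all $j$ with $[t_j,t_{j+1}]\subset[t-h^{1/4},t]$.

For a number $\rho\in(0,1]$, define observable processes $l,w$ by $l_0=w_0=0$
and
\[
h\,\dd l=\rho kw\,\dd t,\qquad
h\,\dd w=k\,(\dd x-l\,\dd t)-(1+\rho)kw\,\dd t .
\]
Thus $l+w$ is a fast filter of $z$, and $l$ follows it more slowly. The errors
$e=z-l-w$ and $y=z-l$ satisfy
\begin{align}
\label{16}
\dd e=-\frac kh\,e\,\dd t+\dd z-k\,\dd W,\qquad
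\dd y=-\frac{\rho k}h\,(y-e)\,\dd t+\dd z .
\end{align}
For a deterministic Lipschitz function $q$ with $q(T)=0$, define the statistic
\[
r(q)=\frac{2\rho}h\int qkw\,(\dd x-l\,\dd t).
\]
Since $\dd x-l\,\dd t=y\,\dd t+h\,\dd W$, the It\^o formula for $qy^2$ gives
the exact representation
\begin{align}
\label{17}
r(q)=\int qS^2U\,\dd t+2\int qy\,\dd z+2\rho\int qkw\,\dd W+\int q'y^2\,\dd t .
\end{align}

\begin{lemma}
\label{L4}
We have $k_t-S(\vt,t)=o(1)$ uniformly in $t\geq h^{1/4}$. Uniformly in $t$ and
$\rho$, $e_t=O(\sqrt h)$ and $|y_t|+|w_t|=O(\sqrt{h/\rho})$. Uniformly in $g$
in bounded subsets of $C^1[0,T]$,
\begin{align}
\label{18}
h^{-1}\int ge^2\,\dd t&=\int gS\,\frac{1+U}2\,\dd t+o(1),\\
\label{19}
h^{-1}\int g\,(y^2+w^2)\,\dd t&=\int gS\,\frac{1+3U}2\,\dd t+o(1)
\qquad\text{if }\rho=1 .
\end{align}
\end{lemma}

\begin{proof}
The variable $d_j$ is the sum of $\int g_j\,\dd z$ and a Wiener integral in
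$W$ of variance $2h^{5/2}$. Hence the variables
$d_j^2-\int g_j^2S^2U\,\dd s-2h^{5/2}$ are martingale differences with second
moments at most $Ch^3$. The sums defining $k_t$ contain at least $ch^{-1/4}$
terms, and $\int g_j^2U\,\dd s\geq h^{3/2}/3$. As $S$ is Lipschitz in $t$, we
get $\Ex_\vt(k_t-S)^2\leq Ch^{1/4}$. The first assertion follows because $k$
is bounded.

Let $p$ be even. By \eqref{16} and the Young inequality, the drifts of $e^p$
and $y^p$ are bounded above by
\[
-ch^{-1}e^p+Ch^{p/2-1}\qquad\text{and}\qquad
-c\rho h^{-1}y^p+C\rho h^{-1}e^p+C(h/\rho)^{p/2-1},
\]
respectively. Taking expectations gives the moment bounds, since $w=y-e$.

Next,
\[
\dd e^2=\bigl(-2kh^{-1}e^2+S^2U+k^2\bigr)\dd t+2e\,(\dd z-k\,\dd W).
\]
Multiply by $g/(2S)$ and integrate. The left-hand side is $O(h)$ after
integration by parts, and the stochastic integral is $O(\sqrt h)$. Replacing
$k$ by $S$ costs $o(1)$ by the H\"older inequality. This proves \eqref{18}.
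For $\rho=1$ the drift of $y^2+e^2/2$ equals
$-kh^{-1}(y^2+w^2)+(3S^2U+k^2)/2$, and the same argument gives \eqref{19}.
\end{proof}

The next lemma turns estimators of $\int qS^2U\,\dd t$ into an estimator of
$\vt$. Let $U_t\in[\frac12,1]$ be observable. Let $R(q)$ be a statistic which
is a sum of Lebesgue and It\^o integrals, each linear in $q$ or $q'$. Put
\[
\xi(q)=R(q)-\int qS(\vt,t)^2U\,\dd t,\qquad
\tau(t)=\min\bigl(1,(T-t)/\delta\bigr),
\]
where $\delta\to0$. Define $\vt^*_\eps$ as a measurable minimizer over
$u\in[\alpha,\beta]$ of the contrast
\begin{align}
\label{20}
\Phi(u)=R\Bigl(\frac{\tau}{S(u,\cdot)}\Bigr)+\int\tau S(u,t)U\,\dd t .
\end{align}

\begin{lemma}
\label{L5}
Suppose that $\xi(\tau g)=O(\sqrt h)$ uniformly in $g$ in bounded subsets of
$C^1[0,T]$. Then
\begin{align}
\label{21}
\vt^*_\eps-\vt=\Bigl(2\int\lambda^2SU\,\dd t\Bigr)^{-1}
\xi\bigl(\tau\lambda/S\bigr)+o(\sqrt h).
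\end{align}
\end{lemma}

\begin{proof}
Write $\Phi(u)-\Phi(\vt)=\Phi_0(u)+\zeta(u)-\zeta(\vt)$, where
\[
\Phi_0(u)=\int\tau U\,\frac{[S(u,t)-S(\vt,t)]^2}{S(u,t)}\,\dd t,\qquad
\zeta(u)=\xi\Bigl(\frac{\tau}{S(u,\cdot)}\Bigr).
\]
The function $(u-\vt)^{-2}\int[S(u,t)-S(\vt,t)]^2\dd t$ extends continuously
to $[\alpha,\beta]^2$, and it is positive there by conditions ${\cal B}$.
Hence $\Phi_0(u)\geq c(u-\vt)^2$ for small $\delta$.

By the stochastic Fubini theorem, we may choose the version of $\Phi$ so that
$\dot\zeta$ is absolutely continuous and both derivatives of $\zeta$ are
obtained by differentiating the argument of $\xi$. In particular
$\dot\zeta(\vt)=-\xi(\tau\lambda/S)$. By the assumption and ${\cal A}_1$,
\[
\bar\zeta=|\dot\zeta(\vt)|+
\Bigl(\int_\alpha^\beta\ddot\zeta(u)^2\,\dd u\Bigr)^{1/2}=O(\sqrt h),
\]
and $|\dot\zeta(u)-\dot\zeta(\vt)|\leq\bar\zeta\,|u-\vt|^{1/2}$. The
inequality $\Phi(\vt^*_\eps)\leq\Phi(\vt)$ now gives
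$|\vt^*_\eps-\vt|\leq C\bar\zeta$.

If $\vt^*_\eps$ is an interior point, then
$\dot\Phi_0(\vt^*_\eps)+\dot\zeta(\vt^*_\eps)=0$. Moreover,
\[
\Bigl|\dot\Phi_0(u)-2(u-\vt)\int\lambda^2SU\,\dd t\Bigr|\leq
C|u-\vt|\bigl(\delta+|u-\vt|\bigr).
\]
So the remainder in \eqref{21} is at most
$C(\delta\bar\zeta+\bar\zeta^{3/2}+\bar\zeta^2)$. If $\vt^*_\eps$ is an
endpoint, then $\bar\zeta\geq c$, because $\vt$ lies in a compact subset of
$\Theta$. In that case the remainder is at most $C\bar\zeta^2$.
\end{proof}

{\it The control.} Put $\rho=\delta=(\eps/\psi_d)^{1/3}\to0$ and, for $i<d$,
\[
\omega_i=\frac{\psi_i}{\psi-\psi_d},\qquad
h_0=\frac{\eps}{(\psi-\psi_d)\sqrt{1-\rho^2}},\qquad
h_i=\frac{h_0}{\omega_i}.
\]
All sums below are over $i<d$. We have $\sum\omega_i=1$,
$\sum\omega_i^2h_i=h_0$ and $h_0\leq h_i\leq C\rho^3$.

Apply the construction above, with $h=h_i$ and $U=1$, to the process
$x^i=X^i/(\psi_i\sqrt{1-\rho^2})$, and mark the resulting objects with the
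index $i$. Let $\bar w^i$ be $w^i$ truncated at the levels
$\pm\sqrt{h_i}/\rho$. Define $K_t$ by
\begin{align}
\label{22}
K_{ii}=\sqrt{1-\rho^2},\qquad
K_{di}=\frac{\rho^2\omega_i\,\bar w^i_t}{\sqrt{h_0}},\qquad i<d,
\end{align}
with all other entries zero. Since $K_{di}^2\leq\rho^2\omega_i$, we have
$\|K_t\|^2=1-\rho^2+\sum K_{di}^2\leq1$. Under this control each $x^i$ does
satisfy \eqref{15} with $h=h_i$ and $U=1$. The last channel satisfies
\[
\dd Z^d=\frac{\eps}{\rho\sqrt{h_0}}\sum\omega_i\,\bar w^i\,\dd z^i .
\]

{\it The estimator.} We use \eqref{20} with $U=1$ and
\begin{align}
\label{23}
R(q)=\sum\omega_i\,r^i(q)+\frac{2\rho\sqrt{h_0}}{\eps}\int q'\,\dd X^d .
\end{align}
Since $q(T)=0$ and $Z^d_0=0$, we have
$\int q'\,\dd X^d=-\int q\,\dd Z^d+\eps\int q'\,\dd W^d$. Combining this with
\eqref{17} and $y^i=e^i+w^i$, we obtain
\begin{align*}
\xi(q)&=2\sum\omega_i\int qe^i\,\dd z^i
+2\sum\omega_i\int q\,(w^i-\bar w^i)\,\dd z^i\\
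&\quad+2\rho\sum\omega_i\int qk^iw^i\,\dd W^i
+\sum\omega_i\int q'(y^i)^2\dd t+2\rho\sqrt{h_0}\int q'\,\dd W^d .
\end{align*}
Let $q=\tau g$, with $g$ in a bounded subset of $C^1[0,T]$. Then $|q|\leq C$,
$\int|q'|\,\dd t\leq C$ and $\int q'^2\,\dd t\leq C/\rho$. By Lemma \ref{L4}
and the Burkholder inequality, the first term is $O(\sqrt{h_0})$. Each of the
other four is $O(\sqrt{\rho h_0})$:
\begin{itemize}
\item in the second term,
$|w^i-\bar w^i|\leq\rho^2|w^i|^3/h_i=O(\sqrt{\rho h_i})$;
\item in the third term, $\rho w^i=O(\sqrt{\rho h_i})$;
\item the fourth term is $O(h_0/\rho)$, and $h_0\leq C\rho^3$;
\item the fifth term is Gaussian with variance at most $C\rho h_0$.
\end{itemize}
Thus Lemma \ref{L5} applies with $h=h_0$ and gives
\[
\frac{\vt^*_\eps-\vt}{\sqrt{h_0}}=
\frac1{2\,\II(\vt)\sqrt{h_0}}\sum\omega_i\int\tau\lambda e^i\,\dd V^i+o(1).
\]
By \eqref{18} with $g=\lambda^2$, the quadratic variation of the martingale on
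the right is
\[
\frac1{4\,\II(\vt)^2}\sum\frac{\omega_i}{h_i}\int\tau^2\lambda^2(e^i)^2\dd t
=\frac{\int\lambda^2S\,\dd t}{4\,\II(\vt)^2}+o(1)=\frac1{2\,\II(\vt)}+o(1).
\]
The central limit theorem for continuous martingales gives asymptotic
normality, also along any sequence of parameter values converging in $\Theta$.
The normalized error is bounded in every $L^p$, so the moments converge
uniformly on compact sets. Finally, $h_0(\psi-\psi_d)/\eps\to1$. All
assertions of Theorem \ref{T2} follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Here $h=\eps/\psi$ and $U=K^2$.

(i) Let $x=X/\psi$, $\rho=1$, $\delta=h^{1/4}$ and
$\chi(s)=\min\bigl(1,(|s|-2)_+\bigr)$. For a number $\eta\in(0,\frac12]$, to
be fixed below, put
\[
K_t=\sqrt{1-\eta\chi_t},\qquad \chi_t=\chi\bigl(w_t/\sqrt{hk_t}\bigr).
\]
So the noise is lowered only when the two filters disagree strongly. The
process $k$ is constant between deterministic times and is determined by the
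past. On the successive intervals, the equations for $(z,l,w)$ have Lipschitz
coefficients. Hence they have a unique solution, and $K$ is a nonanticipative
functional of $x$.

We use the estimator \eqref{20} with $R=r$. Lemma \ref{L5} applies by
\eqref{17} and Lemma \ref{L4}. Introduce the probability measure
$\dd\mu=\lambda^2S\,\dd t/(2\,\II(\vt))$ and put
\[
\Xi=\int\chi_t\,\dd\mu,\qquad
(\hat y,\hat w)=\frac{(y,w)}{\sqrt{hS}} .
\]
Then \eqref{21} takes the form
\begin{align}
\label{24}
\sqrt{\frac{2\,\II(\vt)}h}\,\bigl(\vt^*_\eps-\vt\bigr)
=\frac{N}{1-\eta\Xi}+o(1),
\end{align}
where
\[
N=\int\frac{\lambda\sqrt S}{\sqrt{2\,\II(\vt)}}
\bigl(\sqrt U\,\hat y\,\dd V+\hat w\,\dd W\bigr).
\]
By \eqref{19},
\begin{align}
\Ex_\vt N^2&=\Ex_\vt\int(U\hat y^2+\hat w^2)\,\dd\mu\nonumber\\
&=2-\frac{3\eta}2\,\Ex_\vt\Xi-\eta\,\Ex_\vt\int\chi_t\hat y^2\,\dd\mu+o(1).
\label{25}
\end{align}

We evaluate the right-hand side to first order in $\eta$. Below, $C_0$ denotes
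absolute constants. The vector $v=(y,w)^\top$ satisfies
\[
\dd v=\frac kh\,Mv\,\dd t+
\begin{pmatrix}S\sqrt U\,\dd V\\ k\,\dd W\end{pmatrix},\qquad
M=\begin{pmatrix}0&-1\\1&-2\end{pmatrix}.
\]
Let $v^\circ$ be the Gaussian solution of this equation with $k=S$, $U=1$ and
$v^\circ_0=0$. The matrix $M$ has the double eigenvalue $-1$. So the
fundamental matrix of the equation for $v^\circ$ has norm at most
$C_0\exp\{-(2h)^{-1}\int_s^tS\,\dd r\}$. The difference $v-v^\circ$ solves the
same linear equation with the forcing term
\[
\frac{k-S}h\,Mv\,\dd t+
\begin{pmatrix}S(\sqrt U-1)\,\dd V\\ (k-S)\,\dd W\end{pmatrix}.
\]
Since $|\sqrt U-1|\leq\eta$, Lemma \ref{L4} and the Burkholder inequality give
\[
(hS)^{-1/2}\,\|v_t-v^\circ_t\|_4\leq C_0\eta+o(1)
\]
uniformly for $t$ bounded away from zero. The left-hand side is also bounded
on all of $[0,T]$.

For $t>0$, the covariance of $(hS)^{-1/2}v^\circ_t$ converges to the solution
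of $M\Sigma+\Sigma M^\top+\Id=0$. This solution is $\Sigma_{11}=3/2$,
$\Sigma_{12}=\Sigma_{22}=1/2$. It is the covariance of
$(\zeta_1+\zeta_2,\zeta_1)$ for independent $\zeta_1\sim{\cal N}(0,\frac12)$
and $\zeta_2\sim{\cal N}(0,1)$. The covariances at two distinct times tend to
zero. Hence the $\mu$-average of $\chi(w^\circ_t/\sqrt{hS})$ converges in every
$L^p$ to $\bar\chi=\Ex\chi(\zeta_1)$. As $\chi$ is bounded and Lipschitz,
\[
\|\Xi-\bar\chi\|_4+
\Bigl|\Ex_\vt\int\chi_t\hat y^2\,\dd\mu-
\Ex\bigl[\chi(\zeta_1)(\zeta_1^2+1)\bigr]\Bigr|\leq C_0\eta+o(1).
\]
The same comparison gives $\|N\|_4\leq C_0+o(1)$ and
\[
\bigl\|(1-\eta\Xi)^{-2}-1-2\eta\bar\chi\bigr\|_2\leq C_0\eta^2+o(1).
\]
Substituting these estimates in \eqref{24} and \eqref{25}, we find
\begin{align*}
&\frac{\II(\vt)}h\,\Ex_\vt\bigl(\vt^*_\eps-\vt\bigr)^2\\
&\quad\leq(1+2\eta\bar\chi)\Bigl(1-\frac{3\eta}4\bar\chi-
\frac\eta2\,\Ex\bigl[\chi(\zeta_1)(\zeta_1^2+1)\bigr]\Bigr)+C_0\eta^2+o(1)\\
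&\quad\leq1-\frac\eta2\,
\Ex\Bigl[\chi(\zeta_1)\Bigl(\zeta_1^2-\frac32\Bigr)\Bigr]+C_0\eta^2+o(1).
\end{align*}
The last expectation is a positive absolute constant, because $\chi$ vanishes
on $[-2,2]$. Choosing $\eta$ to be a small enough absolute constant proves
(i).

(ii) Take any control, and put $u_\eps=\Ex_\vt\int(1-U)\,\dd t$. We bound
$h\,\JJ_\eps$ in two ways. The first bound is useful when much noise is
removed, and the second when little is removed.

By the Riccati equation,
\[
\gamma\leq\frac{\eps\psi S}2+\frac{\gamma^2}{2\eps\psi S}
=\eps\psi S\,\frac{1+U}2-\frac{h\gamma'}{2S}.
\]
Insert this in \eqref{13}, integrate the last term by parts and use
$\gamma\leq C\eps\psi$. For $\vt$ near $\vt_0$ we have $\lambda^2S\geq c$, and
therefore
\begin{align}
\label{26}
h\,\JJ_\eps(\vt)\leq2\,\II(\vt)-c\,u_\eps+C\sqrt h .
\end{align}

Next apply \eqref{14} with $\kappa=\eps\psi S+(c_0+2)\eps^2$. By \eqref{09},
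$\Gamma_\kappa\geq2\Gamma$. Also
\[
\eps^{-2}\kappa^2-\kappa'-Q\leq\psi^2S^2(1-U+Ch),\qquad
\Gamma_\kappa^{-2}\dot m^2\leq(\eps\psi S)^{-2}\dot m^2 .
\]
Together with Lemmas \ref{L1} and \ref{L2}, this gives
\begin{align}
\label{27}
h\,\JJ_\eps(\vt)\leq\II(\vt)+
\frac1{\eps\psi}\,\Ex_\vt\int(1-U)\,\dot m^2\,\dd t+C\sqrt h .
\end{align}
By \eqref{06} and \eqref{07}, the drift of $\dot m^4/\Gamma$ is
\begin{align*}
-\frac{4\gamma\dot m^4}{\eps^2\Gamma}
+\frac{(\eps^{-2}\gamma^2-Q)\,\dot m^4}{\Gamma^2}
+\frac{6\dot\gamma^2\dot m^2}{\eps^2\Gamma}
\leq-\frac{3\dot m^4}{\eps^2}+3h\,\frac{\dot m^4}\Gamma
+\frac{C\eps\psi}{\eps^2}\,\dot m^2 .
\end{align*}
Here we used $\gamma/\Gamma=1-h\eps^2/\Gamma\leq1$ and \eqref{09}. The
Gronwall lemma and \eqref{13} yield
\[
\Ex_\vt\int\dot m^4\,\dd t\leq C\eps\psi\,\Ex_\vt\int\dot m^2\,\dd t
\leq C(\eps\psi)^2 .
\]
Applying the Cauchy--Schwarz inequality in \eqref{27}, we obtain
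\begin{align}
\label{28}
h\,\JJ_\eps(\vt)\leq\II(\vt)+C\sqrt{u_\eps}+C\sqrt h .
\end{align}
Use \eqref{28} if $C\sqrt{u_\eps}\leq\II(\vt)/2$, and \eqref{26} otherwise. In
both cases $h\,\JJ_\eps(\vt)\leq2\,\II(\vt)-c+C\sqrt h$ for $\vt$ near
$\vt_0$. Now (ii) follows from \eqref{08}.
\end{proof}

\section{Discussions}

The construction in Theorem \ref{T2} has a simple informal explanation. Take
one main channel with $U=1$, and let $\hat z$ be a filter of $z$. By the It\^o
formula,
\[
\int S^2\,\dd t=z_T^2-2\int\hat z\,\dd z-2\int(z-\hat z)\,\dd z .
\]
For a good filter the last term has variance close to $4h\int S^3\dd t$. This
is one half of the efficient variance $8h\int S^3\dd t$ in the uncontrolled
model \cite{R11}. The other half arises because $\int\hat z\,\dd z$ is not
observed, although its integrand is. Feedback lets a second channel form such
an integral from the hidden noise itself. Only a few numbers have to be read
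from that channel, which is why it may be so weak. It cannot be much weaker
than we assumed. If $\psi_d/\eps\to0$, replacing $X^d$ by pure noise changes
the law of the observations by at most
$\Ex_\vt\int(Z^d)^2\dd t/(2\eps^2)\to0$ in Kullback--Leibler divergence.

\bigskip

The first inequality in \eqref{13} has an information-theoretic meaning. The
quantity $\Ex_\vt\int\tr\gamma\,\dd t/(2\eps^2)$ is the mutual information
between $V^T$ and $X^T$, also under feedback \cite{KZZ71}. Suppose that $\vt$
is the logarithm of a scale parameter, so that $\lambda=1$. Then, for every
control, the Fisher information is at most twice the Shannon information plus
$O(\sqrt{\psi/\eps})$.

\bigskip

Condition ${\cal A}_2$ cannot be dropped from Theorem \ref{T1}. Take $d=3$
channels with equal noise levels, $T=3$, $f=\sigma=1$ and $a=b=\vt$, where
$\alpha>0$. Let $K_t=\Id$ for $t\leq1$ and $K_t=0$ afterwards. Then
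$Y_t=e^{\vt(t-1)}Y_1$ for $t\geq1$. Consider the estimator
\[
\ln\frac{|X_3-X_2|}{|X_2-X_1|},
\]
projected onto $[\alpha,\beta]$. Its error is at most
$C\eps\,(|W_3-W_2|+|W_2-W_1|)/|Y_1|$. The vector $Y_1/\psi$ is a nondegenerate
Gaussian vector in $\mathbb R^3$, independent of $W$, so
$\Ex_\vt|Y_1/\psi|^{-2}\leq C$. The mean squared error is therefore
$O(\eps^2/\psi^2)$. In this example, switching the noise off improves even the
rate in \eqref{03}.

\bigskip

{\sl Remark.} We have found the exact minimax constant only when $d\geq2$ and
$\eps\ll\psi_d\ll\psi$. For $d\geq2$ channels with equal noise levels,
Theorems \ref{T1} and \ref{T2} place the best gain between $2(1-1/d)$ and $2$.
For one channel and $\dot S$ without zeros, Theorem \ref{T3} places it
strictly between $1$ and $2$. We do not know the exact values in these two
cases.

\end{document}
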